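# Stein's Paradox for Every Convex Constraint via a Hardy Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cross-learning, like many regularized estimators, fits the data inside a convex set whose radius must be chosen from those same data. For Gaussian noise and an arbitrary convex constraint, we determine how much such a choice can be guaranteed to gain over unconstrained least squares. The answer is the best constant $\Lambda$ in a one-sided Hardy inequality along the normals of the constraint set. No tuning rule can keep a gain above $\Lambda/|\theta|^2$, to leading order, at all large parameters $\theta$. Conversely, when $\Lambda>0$, a single rule attains any smaller constant, strictly beats least squares at every $\theta$, and satisfies an oracle inequality against the best fixed radius. Neither statement assumes smoothness or symmetry. For smooth sets, $\Lambda>0$ exactly when distance times mean curvature exceeds one at the foot of every normal through the origin. We compute $\Lambda$ for cross-learning, trace and spectral norms, ellipsoids, $\ell_\gamma$ balls and polytopes.

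**Index Terms**—Multi-task learning, Stein's paradox, convex constraints, Hardy inequality.

## I. Introduction

Multi-task learning aims to improve several estimates by computing them jointly [1]. The cross-learning method of Cerviño, Bazerque, Calvo-Fullana and Ribeiro [2] does so by confining the parameters of all tasks to a ball of radius $\epsilon$ with a free center. For two Gaussian means, they show that the correct radius removes at least a quarter of the error of the agnostic estimator, which treats the tasks separately. Agorio et al. [3] prove improvements for many tasks. These guarantees use radii that depend on the unknown parameters. Stein's paradox [4], [5], which motivates [2], needs no such knowledge: a Euclidean ball in dimension three or more can be tuned from data so as to win at every parameter. This raises the question of which other convex constraints share that property, and by what margin. Examples include cross-learning, quadratic couplings [6] and the trace norm [7].

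Earlier work falls into three groups. The first uses Stein's identity [8] to prove dominance for particular formulas. Bock [9] found a trace condition for elliptical problems, and Casella [10] characterized minimaxity within a class of ridge estimators. Zhou and Hwang [11] and Maruyama [12] treated thresholding formulas built on $\ell_\gamma$ norms, and Efron and Morris [13] treated matrices. The second group studies tuning through rates. It includes lower bounds valid for every choice of the tuning parameter [14], [15], oracle inequalities for Tikhonov penalties [16], and adaptive multi-task estimators [17]. Such results do not decide whether least squares is beaten everywhere. The third group relates optimality among all estimators to Dirichlet forms and differential inequalities, following Brown [18], [19], Levit [20] and Bickel [21]. There the direction of shrinkage is free, whereas a regularizer dictates it.

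In this paper we solve the problem at the James–Stein order for all convex constraints and all tuning rules. We identify the exact constant, construct a rule that approaches it with finite-sample guarantees, and give a curvature test for its positivity. The main difficulty is that the normal field of a convex set may be discontinuous, while the multiplier supplied by duality is only locally square integrable. We overcome this with a chain-rule inequality that rests on the contraction property of convex gradient flows. We know of no earlier characterization covering general convex constraints.

## II. Problem Formulation

We observe $X=\theta+Z$, where $\theta\in\mathbb R^n$ and $Z$ is standard Gaussian with density $\phi$. Let $K$ be a compact convex set with the origin in its interior. For $\epsilon\in[0,\infty]$, consider
$$
P_\epsilon(X)=\operatorname*{argmin}_{y}\ |X-y|^2\quad\text{subject to } y\in\epsilon K. \tag{P}
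$$
The choice $\epsilon=\infty$ returns the agnostic estimate $X$. In multi-task problems, $\epsilon=0$ is consensus.

A *tuning rule* is any measurable choice $\hat\epsilon$ based on $X$ and, possibly, on independent randomness whose law does not depend on $\theta$. With $v=X-P_{\hat\epsilon}(X)$, its *gain* is
$$
G(\theta)=n-\mathbb E|P_{\hat\epsilon}(X)-\theta|^2=\mathbb E\,[\,2v\cdot Z-|v|^2\,]. \tag{1}
$$
We write $G_\epsilon$ for the gain of a fixed radius.

This model covers Gaussian linear regression with a fixed full-rank design, known variance, prediction loss and any seminorm constraint. One whitens the least squares estimate and discards the unconstrained directions. Those directions, the residuals and any random folds act as independent randomness, so cross-validation is a tuning rule.

Rescale $K$ so that it contains the unit ball and lies in the ball of radius $\alpha\ge1$. Let $f(x)=\inf\{t>0:x\in tK\}$ be its gauge, and put
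$$
r=|x|,\qquad b=\nabla f,\qquad \nu=b/|b|,\qquad \Omega=\mathbb R^n\setminus\{0\}.
$$
We use the following standard facts.

* The function $f$ is convex and 1-Lipschitz. Almost everywhere, $b\cdot x=f$ and $1/\alpha\le|b|\le1$.
* The distribution $\Delta f$ is a nonnegative measure. In pointwise statements, $\Delta f$ denotes the density of its absolutely continuous part, which is the almost-everywhere Laplacian of Alexandrov's theorem [22].
* If $p=P_\epsilon(x)\ne0$, then $x-p$ is a nonnegative multiple of an element of $\partial f(p)$.
* The minimizer $p$ of $\frac12|x-y|^2+\lambda f(y)$ equals $P_{f(p)}(x)$, and $x-p\in\lambda\,\partial f(p)$. Hence tuning a penalty also defines a tuning rule.

With $t_\pm=\max(\pm t,0)$, define
$$
\Lambda=\Lambda(K)=\inf_{\substack{u\in C_c^\infty(\Omega)\\ u\ge0,\ u\not\equiv0}}\ \frac{4\int(\nu\cdot\nabla u)_-^2\,dx}{\int u^2/r^2\,dx}. \tag{2}
$$
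Replacing $(\nu\cdot\nabla u)_-$ by $|\nabla u|$ gives the classical Hardy quotient, so $\Lambda\le(n-2)^2\le n^2$.

**Theorem 1.** *For every $K$ and every tuning rule,*
$$
\liminf_{|\theta|\to\infty}|\theta|^2G(\theta)\le\Lambda .
$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Lambda>0$, $0<\eta<1$ and $R=\big(2n\alpha/(\eta\min\{1,\Lambda\})\big)^{C}$. Then one tuning rule satisfies, for all $\theta\in\mathbb R^n$,*
$$
G(\theta)\ge\frac{(1-\eta)\Lambda}{R^2+|\theta|^2}, \tag{3}
$$
$$
G(\theta)\ge\sup_{\epsilon}G_\epsilon(\theta)-C\sqrt{n\log(R+|\theta|)}. \tag{4}
$$

Together, the two theorems give the identity
$$
\sup_{\text{rules with }G\ge0}\ \liminf_{|\theta|\to\infty}|\theta|^2G(\theta)=\Lambda(K).
$$
For the Euclidean ball with $n\ge3$, this is the James–Stein constant $(n-2)^2$. In (4), the remainder should be compared with the agnostic error $n$.

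The constant can often be read from the boundary. Call $x\in\partial K$ a *foot* if $b(x_k)\to x/|x|^2$ along some sequence of differentiability points $x_k\to x$. Where $\partial K$ is smooth, this means that the segment from the origin meets $\partial K$ at a right angle. If $f$ is $C^2$ near a foot $x$, set
$$
\kappa(x)=\frac{f\Delta f}{|b|^2}(x)=|x|\,H(x),
$$
where $H$ is the sum of the principal curvatures of $\partial K$.

**Theorem 3.**

1. *If $f$ is $C^2$ near a foot $x$, then $\Lambda\le(\kappa(x)-1)_+^2$.*
2. *If $f\Delta f\ge\kappa|b|^2$ almost everywhere for a constant $\kappa$, then $\Lambda\ge(\kappa-1)_+^2$.*
3. *If $f$ is $C^2$ near every foot, then $\Lambda>0$ if and only if $\kappa(x)>1$ at every foot.*

We first apply these statements to cross-learning and prove Theorem 1. Theorems 2 and 3 are proved in Sections III and IV.

### A. The case of Gaussian tasks

Consider $N\ge2$ tasks, each with $M$ samples from $\mathcal N(\mu_i,\sigma^2I_d)$, and measure the sample means in units of $\sigma_M=\sigma/\sqrt M$. Cross-learning leaves their average unchanged. On the subspace $\sum_ix_i=0$, of dimension $n=(N-1)d$, it is (P) with the following gauge, before rescaling:
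$$
f(x)^2=\min_{g}\max_i|x_i-g|^2=\max_{\pi}\sum_i\pi_i\Big|x_i-\sum_j\pi_jx_j\Big|^2.
$$
Here $\pi$ ranges over probability vectors, and the second equality is the minimax theorem. One may take $\alpha=\sqrt{N/2}$.

For $q(x)=x^\top Qx$ with $Q\succeq0$, direct differentiation gives, where $q>0$,
$$
\sqrt q\,\Delta\sqrt q=\operatorname{tr}Q-|\nabla\sqrt q|^2\ge\Big(\frac{\operatorname{tr}Q}{\|Q\|}-1\Big)|\nabla\sqrt q|^2. \tag{5}
$$
Each quadratic form in the maximum over $\pi$ acts identically on the $d$ coordinates, so $\operatorname{tr}Q\ge d\|Q\|$. At a point where $f$ is twice differentiable, a maximizing $\sqrt q$ touches $f$ from below. It therefore has the same gradient as $f$ and no larger a Laplacian. Thus $f\Delta f\ge(d-1)|b|^2$ almost everywhere.

Near $(e,-e,0,\dots,0)$, with $|e|=1$, we have $f=|x_1-x_2|/2$. This point is a foot with $\kappa=d-1$. Theorem 3 yields
$$
\Lambda=(d-2)_+^2\qquad\text{for every }N\ge2.
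$$
In the original units, the best gain that can be guaranteed for well-separated tasks is $(d-2)_+^2\sigma_M^4/\sum_i|\mu_i-\bar\mu|^2$, where $\bar\mu$ is the average of the means. Adding tasks does not increase the constant.

For $d\ge3$, Theorem 2 gives a data-driven radius that always beats the agnostic estimator. Its total error is also within $O\big(\sigma_M^2\sqrt{Nd\log(Nd+|\theta|)}\big)$ of that of every fixed radius, consensus included.

### B. A bound for all tuning rules

We prove Theorem 1 with dilated squared priors, a device from second-order minimax theory [20], [21]. Suppose that $G(\theta)\ge c/|\theta|^2$ for all large $|\theta|$, with $c>0$. Fix $u$ as in (2), and for $\rho>0$ put
$$
m_\rho(y)=\mathbb E\,u(y+Z/\rho)^2,\qquad V=\rho\,v(\rho y).
$$
Integrate (1) against $u(\theta/\rho)^2$, use $\nabla\phi(z)=-z\phi(z)$, and divide by $\rho^{n-2}$. For large $\rho$ this gives
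$$
c\int\frac{u^2}{r^2}\le\int F_\rho(y)\,dy,\qquad F_\rho=\mathbb E\big[-2V\cdot\nabla m_\rho-|V|^2m_\rho\big], \tag{6}
$$
where the last expectation is over the auxiliary randomness only. Completing the square and applying Cauchy–Schwarz,
$$
F_\rho\le\frac{|\nabla m_\rho|^2}{m_\rho}\le 4\,\mathbb E|\nabla u(y+Z/\rho)|^2 .
$$
The right side has integral $4\int|\nabla u|^2$ and converges pointwise to $4|\nabla u|^2$. Fatou's lemma, applied to its difference with $F_\rho$, gives $\limsup\int F_\rho\le\int\limsup F_\rho$.

If $u(y)=0$, then $\nabla u(y)=0$, and hence $\limsup F_\rho(y)\le0$.

Now let $u(y)>0$, with $f$ differentiable at $y$. The bracket in (6) is negative unless $|V|\le2|\nabla m_\rho|/m_\rho$, and this bound stays finite as $\rho\to\infty$. For such $V$, the estimate is $\rho(y-V/\rho^2)\neq0$. Thus $V$ is a nonnegative multiple of a subgradient of $f$ at $y-V/\rho^2$. These subgradients converge to $b(y)$, uniformly over bounded $V$. It follows that
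$$
\limsup_{\rho\to\infty}F_\rho(y)\le\sup_{t\ge0}\big(-4tu\,\nu\cdot\nabla u-t^2u^2\big)=4(\nu\cdot\nabla u)_-^2 .
$$
So (6) implies that $c$ is at most the quotient in (2). Since $u$ was arbitrary, $c\le\Lambda$. ∎

## III. Algorithm Construction

A small penalty multiplier $\lambda(X)$ moves the observation by approximately $-\lambda b$. By Stein's identity, the gain of this explicit gradient step is the Gaussian average of the distribution
$$
\mathcal D\lambda=2\operatorname{div}(\lambda b)-\lambda^2|b|^2 .
$$
We find a multiplier with $\mathcal D\lambda\ge\Lambda/r^2$, make it bounded, and control the difference between the gradient step and the true projection. A final test lets the rule use a fixed radius when the data support one. The result is Algorithm 1.

> **Algorithm 1: Safe tuning**
> 1. Fix the multiplier $\lambda(\cdot)$ in (12).
> 2. For the radii $j/R$, $j=0,1,\dots$, form the scores $\hat G_j$ in (17). Let $J$ be the first maximizer.
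> 3. If $\hat G_J>1$, return $P_{J/R}(X)$.
> 4. Otherwise, return the minimizer of $\frac12|X-y|^2+\lambda(X)f(y)$.

We prove (3) with $1-6\eta$ in place of $1-\eta$, for $\eta<1/6$. Renaming $\eta$ changes only $C$. Each requirement below that $R$ be large is met once $R$ exceeds a fixed polynomial in $n$, $\alpha$, $1/\eta$ and $1/\Lambda$.

### A. Multipliers in the dual domain

The next claim is a directional analogue of the Allegretto–Piepenbrink correspondence between Hardy inequalities and positive supersolutions [23].

**Claim 1.** *The constant $\Lambda$ is the largest $c$ for which some $0\le\lambda\in L^2_{\rm loc}(\Omega)$ satisfies $\mathcal D\lambda\ge c/r^2$ on $\Omega$.*

*Proof.* Testing such an inequality against $u^2$ and completing the square gives $c\le\Lambda$.

For the converse, define, for $0\le m\in C_c^\infty(\Omega)$,
$$
\mathcal L(\lambda,m)=\int\big(-2\lambda\,b\cdot\nabla m-\lambda^2|b|^2m-\Lambda m/r^2\big)\,dx .
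$$
This is concave in $\lambda$ and linear in $m$. The function $u=\sqrt m$ is Lipschitz, and (2) extends to Lipschitz functions by mollification. Maximizing pointwise and truncating the maximizer,
$$
\sup_{\lambda\ge0\text{ bounded}}\mathcal L(\lambda,m)=4\int(\nu\cdot\nabla u)_-^2-\Lambda\int u^2/r^2\ge0. \tag{7}
$$

Choose a sequence $(m_j)$ of nonnegative test functions such that every nonnegative test function is a $C^1$ limit of members with a common compact support. Include the squares of smooth cutoffs equal to one on an exhaustion of $\Omega$.

For each $k$, there is a bounded $\lambda^k\ge0$ with $\mathcal L(\lambda^k,m_j)>-1/k$ for all $j\le k$. Otherwise, separation in $\mathbb R^k$ would give a convex combination $m$ of $m_1,\dots,m_k$ with $\sup_\lambda\mathcal L(\lambda,m)\le-1/k$, contradicting (7).

If $m_j=u^2$ is one of the squared cutoffs and $k\ge j$, then
$$
\big\|\lambda^k|b|u\big\|_2^2\le1+4\big\|\lambda^k|b|u\big\|_2\|\nabla u\|_2 .
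$$
Hence a subsequence of $(\lambda^k)$ converges weakly in $L^2_{\rm loc}(\Omega)$ to some $\lambda_0\ge0$. Weak upper semicontinuity gives $\mathcal L(\lambda_0,m_j)\ge0$ for every $j$. By density, $\mathcal D\lambda_0\ge\Lambda/r^2$. ∎

### B. Bounding the multiplier

For smooth data, the next claim follows from the chain rule and $\Delta f\ge0$. In general it is a one-sided form of renormalization in the sense of DiPerna and Lions [24]. As in the transport theory of monotone fields [25], [26], we work with the flow in its contracting direction.

**Claim 2.** *Let $\lambda,g\ge0$ be locally integrable on $\Omega$, with $\operatorname{div}(\lambda b)\ge g$. For $A>0$, the function $\mu=\lambda/(1+r\lambda/A)$ satisfies*
$$
\operatorname{div}(\mu b)\ge(1-r\mu/A)^2g-\mu^2/A\quad\text{on }\Omega. \tag{8}
$$

*Proof.* By monotone convergence, we may assume that $g\le L$ for a constant $L$.

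The inclusion $\dot x\in-\partial f(x)$ generates a semigroup $S_\tau$ of 1-Lipschitz maps. The right derivative of $S_\tau x$ at $\tau=0$ is minus the least-norm subgradient at $x$ [27, Thm. 3.1]. In particular, $|S_\tau x-x|\le\tau$, so $S_\tau$ is onto by Brouwer's theorem. Since $S_\tau$ is onto and does not increase volume, the image measure satisfies $(S_\tau)_\#dx\ge dx$.

Fix an open set $U$ with compact closure in $\Omega$, take $\tau$ small, and let $0\le m\in C_c^\infty(U)$.

*Step 1: transport of the inequality.* The function $\Phi(s,x)=m(S_sx)$ is Lipschitz. The identity $\Phi(s+h,x)=\Phi(s,S_hx)$ gives $\partial_s\Phi=-b\cdot\nabla_x\Phi$ almost everywhere. By mollification, the hypothesis may be tested against $\Phi(s,\cdot)$. Integrating over $s\in[0,\tau]$ yields, on $U$,
$$
(S_\tau)_\#(\lambda\,dx)\ge\lambda\,dx+\tau\gamma_\tau,\qquad \gamma_\tau=\frac1\tau\int_0^\tau(S_s)_\#(g\,dx)\,ds. \tag{9}
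$$
Let $g_\tau\,dx$ be the minimum of the measures $\gamma_\tau$ and $L\,dx$. Put $\omega_\tau=\tau^{-1}\int_0^\tau(S_s)_\#dx\,ds$. Since $\gamma_\tau\le L\omega_\tau$ and $\omega_\tau\ge dx$,
$$
0\le\gamma_\tau-g_\tau\,dx\le L(\omega_\tau-dx).
$$
As $\tau\to0$, we have $\omega_\tau\to dx$ and $\gamma_\tau\to g\,dx$ against continuous functions of compact support. Because $0\le g_\tau\le L$, it follows that $g_\tau\to g$ weak-$*$ in $L^\infty(U)$.

*Step 2: a concave transformation.* Let $j_\tau=|\det DS_\tau|\le1$. By the area formula [22], the absolutely continuous part of $(S_\tau)_\#(\lambda\,dx)$ has density $\sum\lambda(x)/j_\tau(x)$ at $y$. The sum runs over the preimages $x$ of $y$ at which $S_\tau$ is differentiable and $j_\tau(x)>0$. By (9), this density is at least $\lambda+\tau g_\tau$.

Put $\beta(\ell,y)=\ell/(1+|y|\ell/A)$. As a function of $\ell\ge0$, it is increasing, concave and zero at zero. Therefore $\beta(\sum_i c_i\ell_i,y)\le\sum_i c_i\beta(\ell_i,y)$ whenever all $c_i\ge1$. A second use of the area formula gives
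$$
\int m(S_\tau x)\,\beta(\lambda(x),S_\tau x)\,dx\ge\int m(y)\,\beta\big(\lambda(y)+\tau g_\tau(y),y\big)\,dy. \tag{10}
$$

*Step 3: differentiation.* Subtract $\int m\mu$ from both sides of (10) and divide by $\tau$. Both $\beta$ and $\nabla_y\beta=-\beta^2y/(A|y|)$ are bounded on compact subsets of $\Omega$, uniformly in $\ell$. By dominated convergence, the left side tends to
$$
-\int\mu\,b\cdot\nabla m+\frac1A\int m\mu^2\,\frac{b\cdot x}{r}.
$$
By concavity, the right side is at least $\int m\,g_\tau\,\partial_\ell\beta(\lambda+\tau L,y)\,dy$. By Step 1, this tends to $\int mg(1-r\mu/A)^2$. Since $b\cdot x\le r$, we obtain (8). ∎

Apply Claim 2 to $\lambda_0$, with $2g=\lambda_0^2|b|^2+\Lambda/r^2$ and $A=3n\alpha^2/\eta$. Since $(1-r\mu/A)\lambda_0=\mu$,
$$
\begin{aligned}
2\operatorname{div}(\mu b)&\ge\mu^2|b|^2+\Lambda\Big(\frac1r-\frac\mu A\Big)^2-\frac{2\mu^2}{A}\\
&\ge(1-\eta)\frac{\Lambda}{r^2}+\mu^2\Big(|b|^2-\frac2A-\frac{\Lambda}{\eta A^2}\Big)
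\ge(1-\eta)\Big(\frac\Lambda{r^2}+\mu^2|b|^2\Big).
\end{aligned}
$$
The last step uses $\Lambda\le n^2$ and $|b|\ge1/\alpha$. Thus a Borel version of $\lambda_1=(1-\eta)\mu$ satisfies
$$
0\le\lambda_1\le A/r,\qquad \mathcal D\lambda_1\ge(1-\eta)^2\Lambda/r^2. \tag{11}
$$

We next remove the singularity at the origin and add a term that will pay for the corners of $K$. Set
$$
w=(R^2+r^2)^{-1/2},\qquad \zeta=\frac{\eta\Lambda}{5A},\qquad \lambda=r^2w^2\lambda_1+\zeta w. \tag{12}
$$
Since $\zeta\le A$, we have $0<\lambda\le2Aw\le1$ for large $R$.

The factor $r^2w^2$ is radially increasing and at most one, and $b\cdot x\ge0$. Hence (11) gives $\mathcal D(r^2w^2\lambda_1)\ge(1-\eta)^2\Lambda w^2$. This inequality extends across the origin because $r^2w^2\lambda_1b=O(r)$.

Also, $\operatorname{div}(wb)=w\Delta f-w^3f\ge w\Delta f-w^2$. Adding $\zeta w$ increases $\lambda^2|b|^2$ by at most $(2A\zeta+\zeta^2)w^2$. As $\zeta(2+2A+\zeta)\le\eta\Lambda$, we conclude that
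$$
\mathcal D\lambda\ge(1-3\eta)\Lambda w^2+2\zeta w\,\Delta f\quad\text{as distributions on }\mathbb R^n. \tag{13}
$$

### C. From the gradient step to the projection

Fix $\theta$, and put
$$
T=(R^2+|\theta|^2)^{1/4},\qquad t_*=\mathbb E\big[|Z|;\,|Z|>T\big].
$$
For large $R$, the Gaussian bound $\mathbb P(|Z|>\sqrt n+t)\le e^{-t^2/2}$ gives $t_*\le\sqrt n\,e^{-T^2/16}$. Since $T^2\ge R$, we may assume that $20\,n\,t_*\le\eta\Lambda T^{-4}$.

The function $1/w$ is 1-Lipschitz and equals $T^2$ at $\theta$. Therefore
$$
\frac1{2T^{2}}\le w\le\frac2{T^{2}},\qquad \lambda\le h:=\frac{4A}{T^2}\qquad\text{on }\{|x-\theta|\le2T\}. \tag{14}
$$

**Claim 3.** *The estimator in line 4 of Algorithm 1 has gain $G_*(\theta)\ge(1-5\eta)\Lambda T^{-4}$.*

*Proof.* Write its value at $x$ as $p=x-\lambda\xi$, where $\xi\in\partial f(p)$. Monotonicity of $\partial f$ gives $(b(x)-\xi)\cdot\xi\ge0$, so $|\xi|\le|b(x)|$. By (1),
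$$
G_*\ge\mathbb E\big[2\lambda b\cdot Z-\lambda^2|b|^2\big]-2\,\mathbb E\big[\lambda|\xi-b||Z|\big].
$$
Since $\lambda b$ is bounded, a cutoff argument allows us to test (13) against $\phi(\cdot-\theta)$. With $I=\int_{|y-\theta|\le2T}\phi(y-\theta)\,\Delta f(dy)$, this gives
$$
G_*\ge(1-3\eta)\Lambda\,\mathbb E\,w(X)^2+\frac{\zeta I}{T^2}-2\,\mathbb E\big[\lambda|\xi-b||Z|\big]. \tag{15}
$$
The event $|Z|>T$ contributes at most $4t_*$ to the subtracted term.

For $|x-\theta|\le T$, consider the nonnegative convex function
$$
B(y)=f(y)-f(x)-b(x)\cdot(y-x).
$$
It has subgradient $\xi-b(x)$ at $p$. Hence $h(\xi-b(x))\cdot e\le B(p+he)$ for every unit vector $e$.

The point $p+he$ is within $2h$ of $x$. It thus lies in the convex hull of the points $x\pm se_i$, where $s=2\sqrt n\,h$ and the $e_i$ are the coordinate vectors. Consequently,
$$
h|\xi-b(x)|\le\sum_{i=1}^n\big[f(x+se_i)+f(x-se_i)-2f(x)\big]. \tag{16}
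$$
As a distribution, the $i$th summand equals $\int_{-s}^s(s-|t|)\,\partial_{ii}f(\cdot+te_i)\,dt$, and each $\partial_{ii}f$ is a nonnegative measure.

For large $R$, we have $s\le T$ and $s(T+s)\le1$. A shift of length at most $s$ then changes the Gaussian density on $\{|x-\theta|\le T\}$ by a factor less than $3$. Integrating (16) gives
$$
2\,\mathbb E\big[\lambda|\xi-b||Z|;\,|Z|\le T\big]\le6Ts^2I=\frac{384\,nA^2}{T^3}\,I\le\frac{\zeta I}{T^2}
$$
for large $R$. So the second term of (15) absorbs this error.

Finally, Jensen's inequality gives $\mathbb E\,w(X)^2\ge1/(T^4+n)\ge(1-\eta)T^{-4}$. Substituting into (15) proves the claim. ∎

### D. Matching the best radius

Let $v_j=X-P_{j/R}(X)$ and $\Gamma_j=2v_j\cdot Z-|v_j|^2$. As a function of $X$, $v_j$ is the gradient of half a squared distance to a convex set. Its Jacobian is therefore symmetric, with eigenvalues in $[0,1]$, almost everywhere. Define
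$$
\hat G_j=2\operatorname{div}v_j-|v_j|^2-a_j\big(|v_j|^2+3n\big),\qquad a_j=\sqrt{\frac{6\log(R+j)}{n}}. \tag{17}
$$
The first two terms are Stein's unbiased estimate of $\mathbb E\Gamma_j$ [8]. Since $\hat G_j\le2n-3na_j\to-\infty$, the maximizer $J$ exists.

We bound the overestimation by a Gaussian change of variables, in the manner of Ramer [28]. For $a>0$, the map $z\mapsto z+av_j(\theta+z)$ is a bi-Lipschitz bijection. Hence
$$
\mathbb E\big[e^{-a v_j\cdot Z-a^2|v_j|^2/2}\det(\mathrm{Id}+aDv_j)\big]=1 .
$$
Use $\log\det(\mathrm{Id}+aDv_j)\ge a\operatorname{div}v_j-na^2/2$ and take $a=a_j$. This gives $\mathbb E\exp\big(a_j(\hat G_j-\Gamma_j)/2\big)\le(R+j)^{-6}$, and so
$$
\mathbb E(\hat G_j-\Gamma_j)_+\le2\sqrt n\,(R+j)^{-6}. \tag{18}
$$

Put $\mathcal E=\mathbf 1\{\hat G_J>1\}(\hat G_J-\Gamma_J)_+$. On the event $\hat G_J>1$, we have $|v_J|^2\le2n$. Therefore $|X|\le\alpha J/R+\sqrt{2n}\le J+R$.

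If also $|Z|\le T$, then (14) gives $T^2\le2/w(X)\le4(R+J)$. If instead $|Z|>T$, then $\mathcal E\le2n+2\sqrt{2n}\,|Z|\le5n|Z|$. Summing (18) over the indices with $R+j\ge T^2/4$, we obtain
$$
\mathbb E\,\mathcal E\le32\sqrt n\,R^{-2}T^{-4}+5nt_* .
$$
Thus $W=\mathcal E+2|Z|\mathbf 1\{|Z|>T\}$ satisfies $\mathbb EW\le\eta\Lambda T^{-4}\le1$ for large $R$.

Let $\Gamma_*$ and $\Gamma$ be the values of $2v\cdot Z-|v|^2$ for line 4 and for the whole algorithm, respectively. Line 4 moves $X$ by at most $\lambda\le1$, and $2\lambda|Z|\le8A/T\le1$ when $|Z|\le T$. Hence
$$
-2-2|Z|\mathbf 1\{|Z|>T\}\le\Gamma_*\le1+2|Z|\mathbf 1\{|Z|>T\}.
$$
Checking the two branches of the algorithm now shows that
$$
\Gamma\ge\max\{\Gamma_*,\ \hat G_J-3\}-W. \tag{19}
$$
The first entry of the maximum and Claim 3 give $G\ge(1-6\eta)\Lambda T^{-4}$. This proves (3).

To prove (4), fix $\epsilon$ and write $v=X-P_\epsilon(X)$. Since $G>0$, we may assume that $G_\epsilon\ge0$. Stein's identity then gives $\mathbb E|v|^2\le2n$.

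If $\epsilon>|\theta|+\sqrt n$, then $|v|\le(|Z|-\sqrt n)_+$. Thus $G_\epsilon\le2\sqrt{2n}$, and (4) holds.

Otherwise, let $j=\lceil R\epsilon\rceil$. The sets $\epsilon K\subseteq(j/R)K$ are within Hausdorff distance $\alpha/R$. The projection inequality therefore gives
$$
|v_j-v|^2\le|v|^2-|v_j|^2\le2\alpha|v|/R .
$$
It follows that $\mathbb E|v_j|^2\le2n$ and, for large $R$, that $\mathbb E\Gamma_j\ge G_\epsilon-2\sqrt n$. By (17) and (19),
$$
G\ge\mathbb E\hat G_j-4\ge G_\epsilon-2\sqrt n-5\sqrt{6n\log(R+j)}-4 .
$$
Since $j\le R(|\theta|+\sqrt n)+1$, this proves (4) and completes the proof of Theorem 2. ∎

## IV. Geometric Results

### A. The curvature test

We now prove Theorem 3. For part 1, rotate the foot onto the positive first axis and write $x=(s,y)$. The Hessian $D^2f(e_1)$ annihilates $e_1$ by homogeneity. Thus, for $s$ in a compact subset of $(0,\infty)$ and $y\to0$,
$$
\nu(s,y)=(1,\ By/s)+o(|y|),\qquad B=\frac{D^2_{yy}f(e_1)}{f(e_1)},\qquad \operatorname{tr}B=\kappa,
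$$
where $\kappa$ is the value at the foot.

Take nonzero nonnegative test functions $g$ on $(0,\infty)$ and $\chi$ on $\mathbb R^{n-1}$, and set
$$
u_\delta(s,y)=g(s)\,\chi(s^{-B}y/\delta).
$$
The factor $\chi(s^{-B}y/\delta)$ is constant along the field $(1,By/s)$. On the support of $u_\delta$ we have $|y|=O(\delta)$ and $|\nabla u_\delta|=O(1/\delta)$. Hence $\nu\cdot\nabla u_\delta=g'\chi+o(1)$ uniformly as $\delta\to0$.

The substitution $y=\delta s^Bz$ has Jacobian $\delta^{n-1}s^\kappa$. Letting $\delta\to0$ in (2) gives
$$
\Lambda\le\frac{4\int(g')_-^2\,s^\kappa\,ds}{\int g^2s^{\kappa-2}\,ds}.
$$
Choose $g(s)=s^{(1-\kappa)/2}g_0(t^{-1}\log s)$, with a fixed bump $g_0\ge0$. As $t\to\infty$, the quotient tends to $(\kappa-1)_+^2$. This proves part 1.

For the other parts, put $\psi=f/r\in[1/\alpha,1]$. The relation $b\cdot x=f$ and the product rule give, for $k\ge0$,
$$
\operatorname{div}\Big(\frac{\psi^k b}{f}\Big)\ge\frac{\psi^k}{f^2}\Big[f\Delta f-|b|^2+k\Big|b-\frac{fx}{r^2}\Big|^2\Big]\quad\text{on }\Omega. \tag{20}
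$$
Here we have discarded the nonnegative singular part of $\Delta f$.

In part 2 we may assume $\kappa>1$. Take $k=0$ and $\lambda=(\kappa-1)/f$. Then
$$
\mathcal D\lambda\ge(\kappa-1)^2|b|^2/f^2\ge(\kappa-1)^2/r^2,
$$
and Claim 1 gives the result.

In part 3, necessity follows from part 1. For sufficiency, note that the feet form a compact set. On an open neighborhood of this set in $\partial K$, we therefore have $f\Delta f-|b|^2\ge\delta$ for some $\delta>0$. On the rest of $\partial K$, the quantity $|b-x/r^2|$ is bounded away from zero at differentiability points, since otherwise a limit point would be another foot.

The bracket in (20) is homogeneous of degree zero. For large $k$ it is thus at least $\delta$ almost everywhere. With $\lambda=\delta\psi^k/f$, we obtain $\mathcal D\lambda\ge\delta^2\alpha^{-k}/r^2$. Claim 1 gives $\Lambda>0$. ∎

### B. Standard constraints

Parts 1 and 2 of Theorem 3 determine $\Lambda$ whenever $f\Delta f/|b|^2$ attains its essential infimum $\kappa$ at a $C^2$ foot. If $\kappa>1$, one can then use $\lambda_1=(\kappa-1)/f$ in (11), with $f$ normalized as in Section II. This makes Algorithm 1 explicit. Table I lists such cases.

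**Table I. Exact constants.** Matrices have size $n_1\times n_2$, with $n_1\ge n_2$.

| Constraint | $\Lambda$ |
|---|---|
| Cross-learning, $N\ge2$ tasks in $\mathbb R^d$ | $(d-2)_+^2$ |
| Trace norm | $\big(n_1n_2-n_2(n_2+1)/2-1\big)_+^2$ |
| Spectral norm | $(n_1+n_2-3)_+^2$ |
| Ellipsoid $x^\top Qx\le1$ | $(\operatorname{tr}Q/\lVert Q\rVert-2)_+^2$ |
| $\ell_\gamma$ ball, $1<\gamma\le2$ | $\big((n-1)(\gamma-1)-1\big)_+^2$ |
| $\ell_\gamma$ ball with $\gamma>2$, or any polytope | $0$ |

For a symmetric function of the singular values $s_1>\dots>s_{n_2}>0$, the Laplacian is
$$
\sum_i\partial_{ii}+(n_1-n_2)\sum_i\frac{\partial_i}{s_i}+2\sum_{i<j}\frac{s_i\partial_i-s_j\partial_j}{s_i^2-s_j^2}.
$$
For the trace norm, $|b|^2=n_2$. Convexity of $t\mapsto1/t$ then gives
$$
\frac{f\Delta f}{|b|^2}=\frac f{n_2}\Big[(n_1-n_2)\sum_i\frac1{s_i}+\sum_{i<j}\frac2{s_i+s_j}\Big]\ge n_2(n_1-n_2)+\binom{n_2}{2}.
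$$
Equality holds when all singular values agree, which gives a smooth foot. So singular value soft thresholding can be tuned to a gain of James–Stein order exactly when $n_1\ge3$.

For the spectral norm, $|b|=1$ and
$$
f\Delta f=n_1-n_2+2\sum_{j>1}\frac{s_1^2}{s_1^2-s_j^2}\ge n_1+n_2-2.
$$
Equality holds at rank one, which again gives a smooth foot.

For ellipsoids, (5) is an equality along a top eigenvector. The resulting threshold is Bock's trace condition [9], now with the exact constant and with necessity over all tuning rules.

For $\ell_\gamma$ norms,
$$
\frac{f\Delta f}{|b|^2}=(\gamma-1)\left(\frac{\sum_i|x_i|^\gamma\sum_i|x_i|^{\gamma-2}}{\sum_i|x_i|^{2\gamma-2}}-1\right).
$$
If $1<\gamma\le2$, Chebyshev's sum inequality bounds this below by $(\gamma-1)(n-1)$, with equality on the diagonal. The threshold $\gamma>n/(n-1)$ is the one that appears as a sufficient condition for the explicit formulas of [11], [12]. If $\gamma>2$, then $e_1$ is a $C^2$ foot with $\kappa=0$.

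In a polytope, a boundary point nearest to the origin lies in the relative interior of a facet. It is a foot with $\kappa=0$.

Part 3 also applies without central symmetry. For a unit ball centered at $c$, with $|c|<1$, the smallest value of $\kappa$ is $(n-1)(1-|c|)$. So $\Lambda>0$ exactly when $(n-1)|c|<n-2$.

## V. Conclusion

For every convex constraint, the best James–Stein-order gain available through tuning equals the constant in a directional Hardy inequality. When that constant is positive, one rule approaches it, beats the agnostic estimator at every parameter, and competes with the best fixed radius. For smooth constraints, positivity depends only on the curvature at the feet of normals through the origin.

The results assume Gaussian noise of known variance and a single tuning parameter. When $\Lambda=0$, Theorem 1 does not exclude dominating rules whose gain is $o(|\theta|^{-2})$ along some sequence. For a general set, the multiplier comes from a compactness argument rather than a formula. We do not claim that the remainder in (4) is optimal.

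## References

[1] R. Caruana, "Multitask learning," *Machine Learning*, vol. 28, 1997.

[2] J. Cerviño, J. A. Bazerque, M. Calvo-Fullana, and A. Ribeiro, "Multi-task supervised learning via cross-learning," arXiv:2010.12993, 2020.

[3] L. Agorio, J. Cerviño, M. Calvo-Fullana, A. Ribeiro, and J. A. Bazerque, "Cross-learning from scarce data via multi-task constrained optimization," arXiv:2511.13680, 2025.

[4] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proc. Third Berkeley Symp.*, 1956.

[5] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp.*, 1961.

[6] T. Evgeniou and M. Pontil, "Regularized multi-task learning," *Proc. KDD*, 2004.

[7] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, 2008.

[8] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

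[9] M. E. Bock, "Minimax estimators of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 3, 1975.

[10] G. Casella, "Minimax ridge regression estimation," *Ann. Statist.*, vol. 8, 1980.

[11] H. H. Zhou and J. T. G. Hwang, "Minimax estimation with thresholding and its application to wavelet analysis," *Ann. Statist.*, vol. 33, 2005.

[12] Y. Maruyama, "$\ell_p$-norm based James–Stein estimation with minimaxity and sparsity," arXiv:1402.0302, 2014.

[13] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, vol. 59, 1972.

[14] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230, 2018.

[15] R. Pathak and C. Ma, "On the design-dependent suboptimality of the Lasso," arXiv:2402.00382, 2024.

[16] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517, 2019.

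[17] Y. Duan and K. Wang, "Adaptive and robust multi-task learning," arXiv:2202.05250, 2022.

[18] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, 1971.

[19] L. D. Brown, "The differential inequality of a statistical estimation problem," in *Statistical Decision Theory and Related Topics IV*, 1988.

[20] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, 1980.

[21] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[22] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[23] W. Allegretto, "On the equivalence of two types of oscillation for elliptic operators," *Pacific J. Math.*, vol. 55, 1974; J. Piepenbrink, "Nonoscillatory elliptic equations," *J. Differential Equations*, vol. 15, 1974.

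[24] R. J. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces," *Invent. Math.*, vol. 98, 1989.

[25] F. Bouchut, F. James, and S. Mancini, "Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient," *Ann. Sc. Norm. Super. Pisa*, vol. 4, 2005.

[26] P.-L. Lions and B. Seeger, "Transport equations and flows with one-sided Lipschitz velocity fields," arXiv:2306.13288, 2023.

[27] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[28] R. Ramer, "On nonlinear transformations of Gaussian measures," *J. Funct. Anal.*, vol. 15, 1974.
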